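\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}{Remark}

\begin{document}
\title{Gaussian Dictionary Projection and\\ Quantum Codes for General Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several problems in quantum error correction and matrix analysis ask for a subspace on which $m$ given $n\times n$ matrices all compress to scalars. The construction of Knill, Laflamme and Viola gives such a subspace of dimension $k$ when $n$ is of order $m^2k$, whereas the known obstructions only require order $mk$. In federated sparse learning, meanwhile, a shared Gaussian dictionary has been used to make the quadratic losses of many clients nearly isotropic at once, provided that their data have large stable rank. In this paper, we make that effect exact and remove the stable rank hypothesis. We prove that $n\ge Cm(k+\log m)$ suffices for arbitrary real or complex matrices. This is optimal up to the constant whenever $k\ge\max(2,\log m)$.

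It follows that a quantum channel with $r$ Kraus operators and input dimension $n\ge Cr^2\log r$ has a perfectly correctable subspace of dimension of order $n/r^2$, in place of $n/r^4$. The same analysis weakens the hypothesis of the Barvinok--Rudelson criterion for real quadratic equations from order $1/m$ to order $1/\log m$.
\end{abstract}

\section{Introduction}
Protecting information from noise is a basic requirement of quantum computation and communication. A quantum code is a subspace of the state space, and it corrects a noise process perfectly if and only if certain matrices built from the noise compress to scalars on it \cite{KL}. This leads to a question of linear algebra. Given Hermitian $n\times n$ matrices $M_1,\dots,M_m$, we seek $Z\in\mathbb C^{n\times k}$ and scalars $\lambda_i$ with
\begin{equation}\label{eq:problem}
Z^*Z=I_k,\qquad Z^*M_iZ=\lambda_iI_k\quad(i=1,\dots,m).
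\end{equation}
How large must $n$ be for a solution to exist, whatever the matrices are? We denote the least such $n$ by $n(m,k)$.

The standard answer is due to Knill, Laflamme and Viola \cite{KLV}. They greedily select vectors on whose span all the matrices are diagonal, and then group these vectors by Tverberg's theorem. Each stage loses a factor of about $m$. In the form given by Li and Poon \cite{LP}, the result is $n(m,k)\le(m+1)^2(k-1)$ for $k\ge2$, while diagonal examples give $n(m,k)>(m+1)(k-1)$. The same quadratic gap is left in Weaver's quantum Tur\'an problem \cite{Weaver}. To our knowledge, the order $m^2k$ has not been improved for general matrices.

A related phenomenon appears in federated learning. To speed up federated gradient matching pursuit, Jeong, Needell and Qin \cite{JNQ} give all clients one Gaussian dictionary $G$, drawn without looking at the data. For each data matrix $B$ of large stable rank, $G^TB^TBG$ is close to $\|B\|_F^2I$ on sparse vectors. The clients' problems are then well conditioned on the small subspaces selected by their gradients, which is what makes exact solves on these subspaces contract the error.

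Such a dictionary is an approximate solution of a system like \eqref{eq:problem}, and we take it as our starting point. Two difficulties arise. First, the equations must hold exactly, and a Gaussian matrix is in general too far from a solution for the usual local analysis of Newton's method. Second, arbitrary matrices need not have large stable rank. We overcome the first by a convex projection that preserves the conditioning of the dictionary, and the second by a change of variables.

\subsection{Contributions}
Our results are as follows; see also Table~\ref{tab:comparison}.
\begin{itemize}
\item We introduce Gaussian dictionary projection, abbreviated as GaussProj. It produces an exact scalar compression, with prescribed scalars, once a joint stable rank of the matrices is at least $C(k+\log m)$ (Theorem~\ref{thm:exact}).
\item We prove $n(m,k)\le Cm(k+\log m)$ (Theorem~\ref{thm:main}). Hence $n(m,k)=\Theta(mk)$ for $k\ge\max(2,\log m)$. For smaller $k$, a factor of at most $O(\log m)$ remains.
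\item We determine the order of the largest code dimension that can be guaranteed for a channel with $r$ Kraus operators when $n\ge Cr^2\log r$. We also determine the order of the lower quantum Tur\'an number for $k\ge\log n$.
\item Barvinok and Rudelson \cite{BR} proved that the system $x^TA_ix=\tr A_i$, with $A_1,\dots,A_m$ symmetric and orthonormal, is solvable if $\|\sum_iA_i^2\|\le c/m$. We show that $c/(1+\log m)$ is enough.
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
 & Matrices & Exact & Sufficient condition\\
\midrule
Greedy selection and Tverberg \cite{KLV,LP} & arbitrary & yes & $n\ge(m+1)^2(k-1)$\\
Higher rank numerical range \cite{LPS} & $m=2$ & yes & $n\ge3k-2$\\
Shared Gaussian dictionary \cite{JNQ} & $B_i^TB_i$ & no & large stable ranks\\
This work & arbitrary & yes & $n\ge Cm(k+\log m)$\\
\bottomrule
\end{tabular}
\caption{Ways of compressing $m$ Hermitian matrices to scalars.}\label{tab:comparison}
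\end{table}

\subsection{Further related works}
The scalars that can occur in \eqref{eq:problem} form the joint rank-$k$ numerical range \cite{CKZ,LP}. The values $n(1,k)=2k-1$ and $n(2,k)=3k-2$ are known \cite{CKZ,LPS}. For Pauli errors, the Gilbert--Varshamov argument for stabilizer codes already gives a linear dependence on $m$ \cite{CRSS}, but it relies on the group structure.

The stable rank estimate used in \cite{JNQ} comes from \cite{JLPY}; see also \cite{KR}. We need a version that is uniform over a linear space of matrices. We prove it by comparing Wick expansions, in the tradition of \cite{HT,Buchholz}, and by orienting graphs of matrices, as in \cite{MS}. General inequalities of a similar kind, with higher powers of the logarithm, are given in \cite{BBvH}.

Our projection is a Lagrangian relaxation of the nearest point problem for a quadratic variety. Such relaxations are known to be exact close to regular points \cite{CAPT}, whereas we start from a Gaussian point. Our change of variables is a matrix form of the Barthe--Forster normalization \cite{Barthe,Forster}, and its proof follows the usual determinant argument.

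\subsection{Organization}
Section~\ref{sec:setup} sets up the problem and states the assumptions. Section~\ref{sec:method} presents GaussProj and proves the main theorems. Section~\ref{sec:ext} gives applications, and Section~\ref{sec:con} concludes. The random matrix estimates are proved in the Appendix.

\subsection{Notation}
We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\inner{A,B}=\tr(A^TB)$. The Euclidean norm of a vector or of a tuple of matrices is $\|\cdot\|_2$. The derivative of a map $F$ is $\partial F$. Logarithms are natural. The letters $C,c$ denote positive absolute constants that may change from line to line. They never depend on the parameters $\delta$ and $\rho$ below.

\section{Simultaneous Scalar Compression}\label{sec:setup}
We first recall the lower bound. Let $\Pi_0,\dots,\Pi_m$ be orthogonal projections of rank at most $k-1$ that sum to $I$. If $Z$ solves \eqref{eq:problem} for $\Pi_1,\dots,\Pi_m$, then $Z^*\Pi_iZ$ is scalar for $i=0$ as well. Each of these scalar matrices has rank less than $k$, so it is zero. This contradicts $Z^*Z=I_k$. Thus
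\begin{equation}\label{eq:lower}
n(m,k)>(m+1)(k-1).
\end{equation}

For the upper bound we work over $\R$, at first under two assumptions. Both are removed in Section~\ref{sec:general}.

\begin{assumption}[Normalization]\label{as:1}
The matrices $A_1,\dots,A_m\in\R^{n\times n}$ are orthonormal, and each is symmetric or skew-symmetric.
\end{assumption}

Every space of real matrices that is closed under transposition has such a basis. Put $S=\sum_iA_i^TA_i=\sum_iA_iA_i^T$ and $L=k+\log m$.

\begin{assumption}[Joint stable rank]\label{as:2}
We have $\|S\|\le\sigma^2$, where $\sigma=\rho/\sqrt L$ and $\rho\in(0,1/16]$ is a sufficiently small absolute constant.
\end{assumption}

\begin{rem}
We call $1/\|S\|$ the joint stable rank. For $m=1$ it is the usual stable rank $\|A_1\|_F^2/\|A_1\|^2$. Since $\tr S=m$, it is at most $n/m$.
\end{rem}

Let $\mathcal U$ be the space of tuples $U=(U_1,\dots,U_m)$ of real $k\times k$ matrices in which $U_i$ has the same symmetry type as $A_i$. Its dimension is at most $d=mk^2$, and $L\le d\le e^{2L}$. For a dictionary $X\in\R^{n\times k}$ define
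\[
R(X)=\big(X^TA_iX-\tr(A_i)I_k\big)_{i\le m}\in\mathcal U,\qquad
K(X)=[A_1X,\dots,A_mX]\in\R^{n\times mk},
\]
and let $s(X)=\min_{\|v\|_2=1}\|K(X)v\|_2$. Our aim is to solve $R(X)=0$.

For $U\in\mathcal U$, the operator $\mathcal M_UX=\sum_iA_iXU_i^T$ is self-adjoint on $\R^{n\times k}$, and
\begin{equation}\label{eq:quad}
\inner{U,R(X)}=\inner{X,\mathcal M_UX}-\sum_i\tr A_i\tr U_i .
\end{equation}
Hence the adjoint of $\partial R(X)$ is $U\mapsto2\mathcal M_UX$. The matrix $\mathcal M_UX$ equals $K(X)$ times the vertical stack of the $U_i^T$. So its columns lie in the column space of $K(X)$, and
\begin{equation}\label{eq:basic}
s(X)\|U\|_2\le\|\mathcal M_UX\|_F\le\|K(X)\|\,\|U\|_2,\qquad \|K(X)\|\le\sigma\|X\|_F .
\end{equation}
In particular $\|\mathcal M_U\|\le\sigma\|U\|_2$, and $s$ is $\sigma$-Lipschitz. We equip $\mathcal U$ with the norm
\[
\tn U=\max\big\{\|\mathcal M_U\|,\ \rho\, d^{-1/2}\|U\|_2\big\}.
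\]
This norm and its dual $\tn\cdot_*$ satisfy
\begin{equation}\label{eq:norms}
\tn U\le\sigma\|U\|_2,\qquad \sigma^{-1}\|U\|_2\le\tn U_*\le\rho^{-1}\sqrt d\,\|U\|_2 .
\end{equation}
Finally, write $A(w)=\sum_iw_iA_i$ and define the seminorm
\[
\nu(X)=\max_{\|w\|_2=1}\|A(w)K(X)\|_F .
\]
By Assumption~\ref{as:1}, replacing $A(w)$ by $A(w)^T$ does not change $\nu$.

We will use the following standard facts. Part (a) is the Maurey--Pisier inequality \cite{Pisier}, part (b) follows from Jensen's inequality, and (c) and (d) follow from \cite{DS}.

\begin{lem}[Gaussian inequalities]\label{lem:tools}
Let $g,g'$ be independent standard Gaussian vectors in one Euclidean space, let $g''$ be standard Gaussian in another, and let $\Phi\ge0$ be convex on the latter.
\begin{enumerate}
\item[(a)] If $F$ is locally Lipschitz with polynomially bounded derivative, then $\E\Phi(F(g)-\E F(g))\le\E\Phi(\frac\pi2\partial F(g)g')$.
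\item[(b)] If $T$ is linear and $\|T\|\le\ell$, then $\E\Phi(Tg)\le\E\Phi(\ell g'')$.
\item[(c)] If $f$ is real valued and $\ell$-Lipschitz, then $\PP(f(g)\ge\E f(g)+t)\le e^{-t^2/2\ell^2}$ for $t\ge0$.
\item[(d)] A standard Gaussian $W\in\R^{r\times k}$ satisfies $(\E\|W\|^{2p})^{1/2p}\le\sqrt r+\sqrt k+C\sqrt p$ for $p\ge1$.
\end{enumerate}
\end{lem}

Together, (a) and (b) show that for an $\ell$-Lipschitz map $F$ and any seminorm $|\cdot|$,
\begin{equation}\label{eq:transfer}
\E|F(g)-\E F(g)|^j\le(\pi\ell/2)^j\,\E|g''|^j\qquad(j=1,2).
\end{equation}

\section{Gaussian Dictionary Projection}\label{sec:method}
GaussProj is stated in Algorithm~\ref{alg:main}. It has three steps.
\begin{enumerate}
\item Draw $k$ independent Gaussian atoms with covariance $\Theta$.
\item Move the dictionary towards the set $\{R=0\}$ by solving one convex problem.
\item Remove the remaining residual by exact linear solves in the span of the gradients of the equations.
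\end{enumerate}
We call $\Theta$ \emph{admissible} if it is symmetric and $\|\Theta-I\|\le1/4$. In that case $\|\Theta^{1/2}\|\le9/8$. The parameter $\delta\in(0,1/2]$ is a small absolute constant. We choose it first, and then choose $\rho$ small compared with $\delta^2$.

\begin{algorithm}
\caption{GaussProj}\label{alg:main}
\begin{algorithmic}
\State \textbf{Input:} $A_1,\dots,A_m$, the number of atoms $k$, an admissible $\Theta$, and $\delta$.
\State \textbf{Output:} $\widehat X=\lim_tX_t$.
\State \textbf{Initialize:} $Y=\Theta^{1/2}G$, where $G\in\R^{n\times k}$ is standard Gaussian.
\State $X_0=\operatorname{argmin}_X\ \|X-Y\|_F^2+\delta\tn{R(X)}_*$
\For{$t=0,1,2,\dots$}
\State Let $E_t$ be the solution of $\partial R(X_t)E=-R(X_t)$ of least Frobenius norm
\State $X_{t+1}=X_t+E_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Exact Convergence of GaussProj}
Assumptions~\ref{as:1} and~\ref{as:2} are in force throughout this subsection. The first two lemmas are our form of the stable rank principle, and their proofs are in the Appendix.

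\begin{lem}\label{lem:block}
Let $B_1,\dots,B_m$ be real matrices of the same size such that
\begin{equation}\label{eq:ab}
\max_{\|w\|_2=1}\Big\|\sum_iw_iB_i\Big\|_F\le a,\qquad
\Big\|\sum_iB_iB_i^T\Big\|\le b^2,\qquad\Big\|\sum_iB_i^TB_i\Big\|\le b^2 .
\end{equation}
If $G$ is standard Gaussian with $k$ columns, then
\[
\big(\E\|[B_1G,\dots,B_mG]\|^2\big)^{1/2}\le C\big(a+b\sqrt{k+\log m}\big).
\]
\end{lem}

\begin{lem}\label{lem:gauss}
Let $\Gamma$ be standard Gaussian in $\mathcal U$, and let $\Theta$ be admissible. Then
\[
\E\|K(G)\|^2\le C,\qquad\E\nu(G)\le C\rho,\qquad\E\tn\Gamma\le C\sqrt\rho,\qquad
\PP\big(s(\Theta^{1/2}G)<\tfrac34\big)\le e^{-c/\sigma^2}.
\]
\end{lem}

The next lemma is deterministic. It says that the correction made in Step 2 varies slowly outside the subspace selected by the gradients.

\begin{lem}\label{lem:prox}
For $\delta\in[0,1/2]$, the function $\|X-Y\|_F^2+\delta\tn{R(X)}_*$ has a unique minimizer $X=X(Y)$. It is continuous in $(\delta,Y)$, and it satisfies $\|X\|_F\le2\|Y\|_F$ and $X(YO)=X(Y)O$ for orthogonal $O$. There is a multiplier $U\in\mathcal U$ with
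\begin{equation}\label{eq:kkt}
\tn U\le\delta,\qquad X+\mathcal M_UX=Y,\qquad\inner{U,R(X)}=\delta\tn{R(X)}_* .
\end{equation}
Let $H=X-Y$, and let $P$ be the orthogonal projection onto the column space of $K(X)$. If primes denote the same objects for an input $Y'$, and $\Delta X=X'-X$ and so on, then
\begin{equation}\label{eq:lip}
\|\Delta X\|_F\le2\|\Delta Y\|_F,\qquad\|(I-P)\Delta H\|_F\le2\delta\|\Delta Y\|_F,\qquad s(X)\|\Delta U\|_2\le4\|\Delta Y\|_F .
\end{equation}
\end{lem}

\begin{proof}
The objective is the maximum of $\|X-Y\|_F^2+\inner{U,R(X)}$ over the compact convex set $\tn U\le\delta$. This expression is linear in $U$. By \eqref{eq:quad} and $\|\mathcal M_U\|\le1/2$, it is uniformly strongly convex in $X$. So the minimizer is unique and a saddle point exists, which gives \eqref{eq:kkt}. The bound on $\|X\|_F$ follows from \eqref{eq:kkt}, and continuity follows from this bound and uniqueness. Equivariance holds because $R(XO)=O^TR(X)O$ componentwise and $\tn\cdot$ is invariant under this action.

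By \eqref{eq:kkt}, $U$ and $U'$ maximize $\inner{\cdot,R(X)}$ and $\inner{\cdot,R(X')}$ over the same set. With $X^\circ=(X+X')/2$ and $U^\circ=(U+U')/2$, this yields
\[
0\le\inner{\Delta U,R(X')-R(X)}=2\inner{\Delta X,\mathcal M_{\Delta U}X^\circ}.
\]
Since $\Delta Y=\Delta X+\mathcal M_{U^\circ}\Delta X+\mathcal M_{\Delta U}X^\circ$, we get $\inner{\Delta X,\Delta Y}\ge\frac12\|\Delta X\|_F^2$. This proves the first bound in \eqref{eq:lip}. Next,
\[
\Delta H=\Delta X-\Delta Y=-\mathcal M_{U'}\Delta X-\mathcal M_{\Delta U}X .
\]
The last term is annihilated by $I-P$, which gives the second bound. The same identity shows that $\|\mathcal M_{\Delta U}X\|_F\le\|\Delta Y\|_F+\frac32\|\Delta X\|_F$. The third bound now follows from \eqref{eq:basic}.
\end{proof}

In the next three lemmas, $X=X(\Theta^{1/2}G)$, $H$ and $P$ are regarded as functions of $G$, and $G'$ is an independent copy of $G$. Both $X$ and $H$ are odd, so they have mean zero, and both are $4$-Lipschitz. By \eqref{eq:lip}, almost everywhere,
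\begin{equation}\label{eq:deriv}
\|\partial H\|\le4,\qquad\|(I-P)\,\partial H\|\le3\delta ,
\end{equation}
where these are operator norms on $\R^{n\times k}$ and $P$ acts by left multiplication.

\begin{lem}\label{lem:cond}
For every admissible $\Theta$, we have $\PP(s(X)<1/2)\le2e^{-c/\sigma^2}$.
\end{lem}

\begin{proof}
Use a parameter $t\in[0,\delta]$ in place of $\delta$, and set $\psi(t)=\E\|K(H)\|$ and $q(t)=\PP(s(X)<1/2)$. Apply Lemma~\ref{lem:tools}(a) to $H$ and write $\partial H=(I-P)\partial H+P\,\partial H$. Conditionally on $G$, Lemma~\ref{lem:tools}(b) and \eqref{eq:deriv} give
\[
\psi(t)\le C\delta\,\E\|K(G')\|+C\,\E\|K(PG')\| .
\]
To bound the last term, apply Lemma~\ref{lem:block} to $B_i=A_iP$, again conditionally on $G$. We can always take $b=\sigma$ and $a=1$. If $s(X)\ge1/2$, then $P\preceq4K(X)K(X)^T$, so we can take $a=2\nu(X)$. By \eqref{eq:transfer} and Lemma~\ref{lem:gauss}, $\E\nu(X)\le C\rho$. Therefore
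\begin{equation}\label{eq:boot}
\psi(t)\le C\big(\delta+\rho+q(t)\big).
\end{equation}

Suppose that $\psi(t)\le1/8$. The function $\|K(H)\|$ is $4\sigma$-Lipschitz in $G$, so it exceeds $1/4$ with probability at most $e^{-c/\sigma^2}$. Since $s(X)\ge s(Y)-\|K(H)\|$, Lemma~\ref{lem:gauss} gives
\begin{equation}\label{eq:q}
q(t)\le2e^{-c/\sigma^2}\le C\rho^2 .
\end{equation}
Then \eqref{eq:boot} implies $\psi(t)\le1/16$, if $\delta$ and $\rho$ are small enough. Thus $\psi$ takes no value in $(1/16,1/8]$. It is continuous by Lemma~\ref{lem:prox} and dominated convergence, and $\psi(0)=0$. Hence $\psi(\delta)\le1/16$, and \eqref{eq:q} holds at $t=\delta$.
\end{proof}

We now choose the covariance so that the residual has no bias.

\begin{lem}\label{lem:calib}
There is an admissible $\Theta$ for which $\E R(X)=0$.
\end{lem}

\begin{proof}
Fix an admissible $\Theta$ and a unit vector $z\in\R^n$. We split $\partial H$ as above and use the convex function $W\mapsto\|W^Tz\|_2^2$. This gives
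\[
\E\|H^Tz\|_2^2\le Ck\big(\delta^2+\E\|Pz\|_2^2\big).
\]
If $s(X)\ge1/2$, then $\|Pz\|_2\le2\|K(X)^Tz\|_2$. By \eqref{eq:transfer},
\[
\E\|K(X)^Tz\|_2^2\le C\,\E\|K(G)^Tz\|_2^2=Ck\,z^TSz\le C\rho^2 .
\]
Together with \eqref{eq:q}, this shows that $\E\|H^Tz\|_2^2\le Ck(\delta^2+\rho^2)$.

Let $\Xi(\Theta)=k^{-1}\E XX^T$, and note that $\Theta=k^{-1}\E YY^T$. By Minkowski's inequality,
\[
\big|(z^T\Xi(\Theta)z)^{1/2}-(z^T\Theta z)^{1/2}\big|\le C(\delta+\rho).
\]
So $\|\Xi(\Theta)-\Theta\|\le1/4$ for small $\delta$ and $\rho$. The continuous map $\Theta\mapsto I+\Theta-\Xi(\Theta)$ therefore sends the compact convex set of admissible matrices into itself. By Brouwer's theorem, $\Xi(\Theta)=I$ for some admissible $\Theta$.

By equivariance, $\E X^TA_iX$ commutes with every orthogonal matrix, so it is scalar. For the chosen $\Theta$, its trace is $\tr(A_i\E XX^T)=k\tr A_i$. Hence $\E R(X)=0$.
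\end{proof}

The last lemma shows that the projection removes almost all of the residual. The reason is that the residual is always aligned with the multiplier, and the multiplier is nearly deterministic. A residual of mean zero can behave in this way only if it is very small.

\begin{lem}\label{lem:small}
Let $\Theta$ be as in Lemma~\ref{lem:calib}. With probability at least $1/2$, we have $s(X)\ge1/2$ and $\|R(X)\|_2\le1$.
\end{lem}

\begin{proof}
On the set where $s(X)\ge1/2$, the third bound in \eqref{eq:lip} shows that $U$ is unique and is a $9$-Lipschitz function of $G$. By Kirszbraun's theorem, it extends to a $9$-Lipschitz map $\widetilde U:\R^{n\times k}\to(\mathcal U,\|\cdot\|_2)$. Put $\bar U=\E\widetilde U$. By \eqref{eq:transfer} and Lemma~\ref{lem:gauss},
\[
\E\tn{\widetilde U-\bar U}\le C\sqrt\rho\le\delta/4 .
\]
By \eqref{eq:norms}, $\tn{\widetilde U-\bar U}$ is $9\sigma$-Lipschitz. Lemmas~\ref{lem:tools}(c) and~\ref{lem:cond} show that the event
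\[
\mathcal E=\{s(X)\ge1/2,\ \tn{\widetilde U-\bar U}\le\delta/2\}
\]
satisfies $\PP(\mathcal E^c)\le3e^{-c\delta^2/\sigma^2}\le1/4$. In particular $\mathcal E$ is nonempty, so $\tn{\bar U}\le3\delta/2$.

Write $R=R(X)$. On $\mathcal E$, the last identity in \eqref{eq:kkt} gives $\inner{\bar U,R}\ge\frac\delta2\tn R_*$. Everywhere, we have $\inner{\bar U,R}\ge-\frac{3\delta}2\tn R_*$. Since $\E\inner{\bar U,R}=0$, it follows that
\begin{equation}\label{eq:balance}
\E\big[\tn R_*\mathbf 1_{\mathcal E}\big]\le3\,\E\big[\tn R_*\mathbf 1_{\mathcal E^c}\big].
\end{equation}
The derivative of $G\mapsto R$ has norm at most $8\|K(X)\|$. Hence Lemma~\ref{lem:tools}(a),(b), followed by \eqref{eq:transfer} and Lemma~\ref{lem:gauss}, give $\E\|R\|_2^2\le Cd\,\E\|K(X)\|^2\le Cd$. Combining this with \eqref{eq:norms}, \eqref{eq:balance}, $\sigma\le\rho$ and the Cauchy--Schwarz inequality, we obtain
\[
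\E\big[\|R\|_2\mathbf 1_{\mathcal E}\big]\le Cd\,\PP(\mathcal E^c)^{1/2}\le C\exp\big(2L-c\delta^2L/\rho^2\big)\le\tfrac14 .
\]
The last step uses $L\ge1$ and the smallness of $\rho/\delta$. Markov's inequality completes the proof.
\end{proof}

With these lemmas in hand, we can state the guarantee for GaussProj.

\begin{thm}\label{thm:exact}
There are absolute constants $\delta,\rho>0$ such that, under Assumptions~\ref{as:1} and~\ref{as:2}, the following holds for some admissible $\Theta$. With probability at least $1/2$, the iterates of Algorithm~\ref{alg:main} are well defined, satisfy $\|R(X_t)\|_2\le2^{-t}$, and converge to a matrix $\widehat X$ with
\[
\widehat X^TA_i\widehat X=\tr(A_i)\,I_k\quad(i=1,\dots,m),\qquad s(\widehat X)\ge1/4 .
\]
\end{thm}

\begin{rem}[Interpretation of Theorem~\ref{thm:exact}]
The residual of the raw dictionary $G$ is typically of order $k\sqrt m$, while the Newton steps below need it to be $O(1/\sigma)$. That argument alone would require a joint stable rank of order $mk^2$. The projection reduces the requirement to order $k+\log m$. The term $k$ is necessary, as $A_1=I/\sqrt n$ shows.
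\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Work on the event of Lemma~\ref{lem:small}. We show by induction that $s(X_t)\ge1/4$ and $\|R(X_t)\|_2\le2^{-t}$. Suppose that this holds up to time $t$. By \eqref{eq:basic}, the adjoint of $\partial R(X_t)$ has least singular value at least $1/2$. So $E_t$ exists and $\|E_t\|_F\le2\|R(X_t)\|_2$. We have $R(X_{t+1})=(E_t^TA_iE_t)_i$, whose inner product with $U$ is $\inner{E_t,\mathcal M_UE_t}$. Since $\sigma\le1/16$,
\[
\|R(X_{t+1})\|_2\le\sigma\|E_t\|_F^2\le2^{-t-1},\qquad
s(X_{t+1})\ge\tfrac12-\sigma\sum_{j\le t}\|E_j\|_F\ge\tfrac12-4\sigma\ge\tfrac14 .
\]
The steps $E_t$ are summable, so the iterates converge, and the limit has the stated properties.
\end{proof}

\subsection{Arbitrary Matrices}\label{sec:general}
We now show that a restriction and a change of variables always bring the joint stable rank up to order $n/m$.

\begin{lem}\label{lem:scale}
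Let $\mathcal S\subseteq\R^{n\times n}$ be an $m$-dimensional space that contains $I$ and is closed under transposition. There are $n'\ge1$ and an injective $T\in\R^{n\times n'}$ such that $T^T\mathcal ST$ has a basis that satisfies Assumption~\ref{as:1} and $\|S\|\le2m/n$.
\end{lem}

\begin{proof}
For a subspace $V\subseteq\R^n$, let $m(V)$ be the dimension of the space of bilinear forms on $V$ induced by $\mathcal S$. Choose $V\ne\{0\}$ that minimizes $\lambda=m(V)/\dim V$. Then $0<\lambda\le m/n$. Identify $V$ with $\R^{n'}$, and let $M_1,\dots,M_{m'}$ be a basis of the induced space, so that $m'=\lambda n'$. By minimality,
\begin{equation}\label{eq:stable}
m'-m(W)\le\lambda(n'-\dim W)\qquad\text{for all subspaces }W\subseteq V.
\end{equation}
For $0\prec Q\preceq I$, put $\Psi(Q)=\det[\tr(M_i^TQM_jQ)]_{i,j}$. We claim that $\Psi(Q)\ge\gamma(\det Q)^{2\lambda}$ for some $\gamma>0$ independent of $Q$.

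Write $Q=O\operatorname{diag}(e^{-u_1},\dots,e^{-u_{n'}})O^T$, with $O$ orthogonal and $0=u_0\le u_1\le\dots\le u_{n'}$. By the Cauchy--Binet formula,
\[
\Psi(Q)=\sum_FD_F(O)^2\exp\Big(-\sum_{(\alpha,\beta)\in F}(u_\alpha+u_\beta)\Big).
\]
Here $F$ runs over the sets of $m'$ matrix positions, and $D_F(O)$ is the determinant formed by the entries of the matrices $O^TM_iO$ in those positions. Let $f_r$ be the number of $(\alpha,\beta)\in F$ with $\max(\alpha,\beta)>r$. Call $F$ good if $f_r\le\lambda(n'-r)$ for $0\le r<n'$. For good $F$,
\[
\sum_{(\alpha,\beta)\in F}(u_\alpha+u_\beta)\le2\sum_{r=0}^{n'-1}(u_{r+1}-u_r)f_r\le2\lambda\sum_{\alpha}u_\alpha=-2\lambda\log\det Q .
\]
Let $W_r$ be the span of the first $r$ columns of $O$. The entries in positions $\alpha,\beta\le r$, viewed as linear functionals on the induced space, have rank $m(W_r)$. Extending a basis of these functionals for $r=1,\dots,n'$ in turn gives a set $F$ with $D_F(O)\ne0$ and $f_r=m'-m(W_r)$. This set is good by \eqref{eq:stable}. Thus $\sum_{F\text{ good}}D_F(O)^2$ is continuous and positive on the orthogonal group. Its minimum $\gamma$ proves the claim.

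By the claim, $\log\Psi(Q)-4\lambda\log\det Q$ tends to infinity as $\det Q\to0$. So it has a minimizer $Q$ on $\{0\prec Q\preceq I\}$. Let $A_1,\dots,A_{m'}$ be a basis of the span of the $Q^{1/2}M_iQ^{1/2}$ that satisfies Assumption~\ref{as:1}. For a unit vector $z$ and $t\in[0,1)$, the matrix $Q_t=Q^{1/2}(I-tzz^T)Q^{1/2}$ is feasible. Up to a constant factor, $\Psi(Q_t)$ equals
\[
\det\big[\tr\big(A_i^T(I-tzz^T)A_j(I-tzz^T)\big)\big]_{i,j}.
\]
The derivative of the objective at $t=0$ is therefore $-2z^TSz+4\lambda$, and it must be nonnegative. Hence $\|S\|\le2\lambda$. We take $T$ to be $Q^{1/2}$ followed by the inclusion of $V$ in $\R^n$.
\end{proof}

\begin{thm}\label{thm:main}
There is an absolute constant $C_0\ge1$ with the following property. Let $\mathbb F$ be $\R$ or $\mathbb C$, and let $M_1,\dots,M_m\in\mathbb F^{n\times n}$ be arbitrary. If $n\ge C_0\,m(k+\log m)$, then \eqref{eq:problem} has a solution with $Z\in\mathbb F^{n\times k}$ and $\lambda_i\in\mathbb F$. In particular,
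\[
(m+1)(k-1)<n(m,k)\le\lceil C_0\,m(k+\log m)\rceil .
\]
\end{thm}

\begin{rem}[Comparison with previous works]
For large $m$, Theorem~\ref{thm:main} improves on \cite{KLV,LP} for every $k\ge2$. The gain is of order $m$ when $k\ge\log m$, and of order at least $m/\log m$ otherwise. We have not optimized $C_0$, so the earlier bound is better for small $m$.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
First let $\mathbb F=\R$. The space $\mathcal S$ spanned by $I$, the $M_i$ and the $M_i^T$ has dimension at most $3m$. By Lemma~\ref{lem:scale}, $T^T\mathcal ST$ has a basis of at most $3m$ matrices that satisfies Assumption~\ref{as:1} and $\|S\|\le6m/n$. If $C_0$ is large enough, Assumption~\ref{as:2} holds too. Theorem~\ref{thm:exact} and linearity give
\[
\widehat X^TT^TMT\widehat X=\tr(T^TMT)\,I_k\qquad\text{for all }M\in\mathcal S.
\]
Put $Z=T\widehat X/\|T\|_F$. The choice $M=I$ gives $Z^TZ=I_k$, and the choices $M=M_i$ give the other equations.

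Now let $\mathbb F=\mathbb C$, and identify $\mathbb C^n$ with $\R^{2n}$. After enlarging $C_0$, apply the real case to the $2m+2$ real bilinear forms $\operatorname{Re}(x^*My)$ and $\operatorname{Im}(x^*My)$ with $M\in\{I,M_1,\dots,M_m\}$. We obtain unit vectors $z_1,\dots,z_k$ for which each matrix $(z_\alpha^*Mz_\beta)_{\alpha,\beta}$ is scalar. For $M=I$ the scalar is $1$, so $Z=[z_1,\dots,z_k]$ solves \eqref{eq:problem}. The lower bound is \eqref{eq:lower}.
\end{proof}

\section{Discussion and Extensions}\label{sec:ext}

\subsection{Quantum codes for general noise}
Consider a channel on $\mathbb C^n$ with Kraus operators $F_1,\dots,F_r$ and an arbitrary output space. The range of an isometry $Z$ is perfectly correctable if and only if every $Z^*F_i^*F_jZ$ is scalar \cite{KL}. With $m=r^2$, the bound of \cite{KLV} gives a code of dimension about $n/r^4$.

\begin{cor}
If $r\ge2$ and $n\ge4C_0r^2\log r$, then every such channel has a perfectly correctable subspace of dimension $\lfloor n/(2C_0r^2)\rfloor$. Some such channel has none of dimension greater than $\lceil n/\binom r2\rceil$.
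\end{cor}

\begin{proof}
The first statement is Theorem~\ref{thm:main} with $m=r^2$. For the second, write $I=\sum_{i<j}\Pi_{ij}$ with diagonal projections of rank at most $\lceil n/\binom r2\rceil$. Form the $r\times r$ block matrix with diagonal blocks $I/r$ and with $\Pi_{ij}/r^2$ in positions $(i,j)$ and $(j,i)$. It is diagonally dominant, hence positive semidefinite, so it factors as $(F_i^*F_j)_{i,j}$. Then $\sum_iF_i^*F_i=I$, and the argument for \eqref{eq:lower} applies.
\end{proof}

\subsection{The quantum Tur\'an problem}
An operator system is a subspace of $\mathbb C^{n\times n}$ that contains $I$ and is closed under adjoints. A quantum $k$-anticlique is a $k$-dimensional subspace on which all its elements compress to scalars. Let $t(n,k)$ be the least dimension of an operator system with no $k$-anticlique. The bounds in \cite{Weaver} place this number between the orders $\sqrt{n/k}$ and $n/k$.

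\begin{cor}
For $2\le k\le n$,
\[
\frac{n}{C_0(k+\log n)}\le t(n,k)\le\Big\lceil\frac n{k-1}\Big\rceil .
\]
\end{cor}

\begin{proof}
If the dimension $m$ is at most the left-hand side, then $m\le n$, and Theorem~\ref{thm:main} applies to a basis. The upper bound is the known example of projections of rank at most $k-1$ that sum to $I$.
\end{proof}

\subsection{Systems of real quadratic equations}
The case $k=1$ of Theorem~\ref{thm:exact} strengthens the criterion of \cite{BR}.

\begin{cor}
Let $A_1,\dots,A_m$ be orthonormal real symmetric matrices with $\|\sum_iA_i^2\|\le\rho^2/(1+\log m)$. Then the system $x^TA_ix=\tr A_i$ has a solution at which the gradients $2A_ix$ are linearly independent. In particular, if all the traces vanish, the homogeneous system has a nonzero solution.
\end{cor}

Only the logarithm and the constant could be improved. Indeed, the space of block diagonal matrices with symmetric $2\times2$ blocks has $\sum_iA_i^2=\frac32I$. Its system has no solution, because no $2\times2$ block of $xx^T$ equals $I_2$.

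\subsection{A common dictionary for federated least squares}
We return to the setting of \cite{JNQ}, with $N\ge2$ clients and losses $\|B_ix-y_i\|_2^2$ on $\R^n$. If $n\ge CN\log N$, Theorem~\ref{thm:main} gives at least $cn/N$ orthonormal atoms on whose span the Hessian of every client is a multiple of the identity. No condition on the data is needed, and \eqref{eq:lower} shows that the order $n/N$ is best possible. Unlike the Gaussian dictionary, these atoms depend on the data.

\section{Conclusion}\label{sec:con}
We have shown that the approximate isotropy provided by a shared Gaussian dictionary can be made exact by a convex projection followed by Newton steps. Combined with a rescaling, this gives $n(m,k)=\Theta(mk)$ for $k\ge\max(2,\log m)$. Two questions remain. We do not know whether the term $m\log m$ is needed for small $k$. Also, $T$ and $\Theta$ are obtained by compactness and by a fixed point theorem, so we make no claim about the time needed to compute the subspace.

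\appendices
\section{Proofs}
We begin with a deterministic bound for the terms of a Wick expansion.

\begin{lem}\label{lem:traces}
Let $B_1,\dots,B_m$ satisfy \eqref{eq:ab}. Consider a product of $h$ traces of the form $\tr(B_{\cdot}^TB_{\cdot}\cdots B_{\cdot}^TB_{\cdot})$, with $2p$ factors in total. Pair the factors, give the two factors of each pair a common index, and sum over the $p$ indices. Suppose that the multigraph with one node for each trace and one edge for each pair is connected. Then the sum is at most $m\,a^{2h}b^{2p-2h}$ in absolute value.
\end{lem}

\begin{proof}
Regard each factor as a vertex carrying the tensor $(B_i)_{\alpha\beta}$. Each vertex has an index edge $i$, a row edge $\alpha$ and a column edge $\beta$. The row and column edges form $h$ cycles, one for each trace.

Fix any ordering of the vertices, and view each tensor as a linear map from its edges to earlier vertices to its edges to later vertices. The sum is the composition of these maps, each tensored with an identity. It is therefore bounded by the product of their operator norms. By \eqref{eq:ab}, the norm at a vertex is
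\begin{itemize}
\item at most $b$, if its row and column edges go in opposite directions;
\item at most $a$, if both go in the direction opposite to its index edge;
\item at most $(\sum_i\|B_i\|_F^2)^{1/2}\le\sqrt m\,a$ in every case.
\end{itemize}

We now construct an ordering. List one cycle in cyclic order. Its first and last vertices contribute at most $ma^2$ together, and the others at most $b$ each.

Suppose that some cycles have been placed and others have not. In the multigraph of traces, merge the placed cycles into one node. The result is connected and has even degrees, so it has no bridge. Hence there is a simple closed path through the merged node and at least one other node. It starts at a placed vertex $v$, visits distinct unplaced cycles along index edges, and ends at a placed vertex $v'$. Each vertex has only one index edge. So $v\ne v'$, and the path enters and leaves each new cycle at different vertices. Reversing the path if necessary, we may assume that $v$ precedes $v'$.

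Insert the new cycles immediately after $v$, in the order of the path. Within each one, list the entry vertex first, then the interior vertices of the two arcs from entry to exit, each arc in that direction, and the exit vertex last. The entry and exit contribute at most $a$ each, and the other vertices at most $b$. The bounds for the vertices placed earlier remain valid. Repeating this until all cycles are placed proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
We may assume that $a,b>0$. For square matrices $D_1,\dots,D_p$, Wick's formula gives
\begin{equation}\label{eq:wick}
\E\tr\prod_{j=1}^p(G^TD_jG)=\sum_\pi k^{e(\pi)}\tr_\pi(D_1,\dots,D_p).
\end{equation}
Here $\pi$ runs over the pairings of the $2p$ copies of $G$. The term $\tr_\pi$ is a product of $h(\pi)$ traces in which each $D_j$ occurs exactly once, possibly transposed. The integers $e(\pi)$ and $h(\pi)$ depend only on $\pi$.

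Let $J=[B_1G,\dots,B_mG]$. Then $\E\tr(JJ^T)^p$ is the sum of \eqref{eq:wick} over $i_1,\dots,i_p$, with $D_j=B_{i_j}^TB_{i_{j+1}}$ and $i_{p+1}=i_1$. Consecutive $D_j$ share an index, so the connectivity condition of Lemma~\ref{lem:traces} holds for every $\pi$. With $r=\lceil a^2/b^2\rceil$, we obtain
\[
\E\tr(JJ^T)^p\le m\,b^{2p}\sum_\pi k^{e(\pi)}r^{h(\pi)}=m\,b^{2p}\,\E\tr(W^TW)^p\le mk\,b^{2p}\,\E\|W\|^{2p},
\]
where $W\in\R^{r\times k}$ is standard Gaussian. The equality is \eqref{eq:wick} with $D_j=I_r$. Take $p=\lceil k+\log m\rceil$, so that $(mk)^{1/2p}\le\sqrt e$. Lemma~\ref{lem:tools}(d) and $b\sqrt r\le a+b$ finish the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
The first bound is Lemma~\ref{lem:block} with $B_i=A_i$, $a=1$ and $b=\sigma$.

For the second, let $B_i$ be the vertical stack of $A_iA_1,\dots,A_iA_m$. If $g_1,\dots,g_k$ are the columns of $G$, then $\nu(G)^2\le\sum_l\|[B_1g_l,\dots,B_mg_l]\|^2$. For a unit vector $w$ and for $z=(z_1,\dots,z_m)$ with $z_j\in\R^n$,
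\begin{gather*}
\Big\|\sum_iw_iB_i\Big\|_F^2=\tr\big(A(w)SA(w)^T\big)\le\sigma^2,\qquad
\sum_iB_i^TB_i=\sum_jA_j^TSA_j\preceq\sigma^4I,\\
\sum_i\|B_i^Tz\|_2^2=\sum_i\Big\|\sum_jA_j^TA_i^Tz_j\Big\|_2^2\le\sigma^2\sum_{i,j}\|A_i^Tz_j\|_2^2\le\sigma^4\|z\|_2^2 .
\end{gather*}
Lemma~\ref{lem:block} with one column, $a=\sigma$ and $b=\sigma^2$ gives $\E\nu(G)^2\le Ck\sigma^2\le C\rho^2$.

For the third, Lemma~\ref{lem:tools}(b) shows that $\E\|\mathcal M_\Gamma\|\le\E\|J\|$, where now $J=\sum_iA_i\otimes W_i$ and the $W_i$ are independent standard Gaussian $k\times k$ matrices. By Wick's formula, $\E\tr(J^TJ)^p$ is a combination of sums of the kind in Lemma~\ref{lem:traces}, with $h=1$. The coefficients are nonnegative and add up to $\E\tr(W_1^TW_1)^p$. Hence
\[
\E\tr(J^TJ)^p\le mk\,\sigma^{2p-2}\,\E\|W_1\|^{2p}.
\]
For $p=\lceil2L\rceil\ge2$, we have $(mk/\sigma^2)^{1/2p}=(mkL)^{1/2p}\rho^{-1/p}\le C\rho^{-1/2}$. So $\E\|J\|\le C\rho^{-1/2}\sigma\sqrt L=C\sqrt\rho$. Since also $\E\|\Gamma\|_2\le\sqrt d$, we get $\E\tn\Gamma\le C\sqrt\rho$.

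For the last bound, let $Y=\Theta^{1/2}G$ and $\Omega=K(Y)^TK(Y)$. Then
\[
\E\Omega=[\tr(A_i\Theta A_j^T)]_{i,j}\otimes I_k\succeq\tfrac34I .
\]
By Lemma~\ref{lem:tools}(a), $\E\|\Omega-\E\Omega\|\le\pi\,\E\|K(Y)^TK(\Theta^{1/2}G')\|$. Conditionally on $G$, apply Lemma~\ref{lem:block} to $B_i=K(Y)^TA_i\Theta^{1/2}$. These matrices satisfy \eqref{eq:ab} with $a=\frac98\nu(Y)$ and $b=\frac98\sigma\|K(Y)\|$. By the first two bounds and Lemma~\ref{lem:tools}(b),
\[
\E\|\Omega-\E\Omega\|\le C\big(\E\nu(Y)+\rho\,\E\|K(Y)\|\big)\le C\rho .
\]
Since $s(Y)\ge\sqrt{3/4}-2\|\Omega-\E\Omega\|$, we have $\E s(Y)\ge4/5$ for small $\rho$. Finally, $s(Y)$ is $\frac98\sigma$-Lipschitz in $G$, and Lemma~\ref{lem:tools}(c) applied to $-s(Y)$ gives the claim.
\end{proof}

\end{document}
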